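# Linear Adversarial MDPs without Linear Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing $\sqrt K$ regret bounds for linear adversarial Markov decision processes (MDPs) with bandit feedback require every loss function to be linear in the features. We show that linear transitions alone suffice to compete with any finite policy class $\Pi$. An oblivious adversary may choose arbitrary bounded losses, and may also change the initial state and the revealed feature map in each of the $K$ episodes. With $d$ features, $A$ actions and a fixed horizon, our algorithm has regret
$$\tilde{\mathcal O}\Big(d\sqrt{AK\log|\Pi|}+d^2\sqrt{K(d^2+\log|\Pi|)}\Big).$$
The dependence on the horizon is polynomial. No simulator, exploratory assumption, model class or loss class is needed. We also prove an $\Omega(d\sqrt{AK\log|\Pi|})$ lower bound, which determines the minimax rate for large action sets. It holds with any finite number of simulator calls, although knowing the transition kernel would lower the regret by a factor $\sqrt d$. Our method reduces the MDP to a separate linear bandit at every state.

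## 1 Introduction

Adversarial MDPs model reinforcement learning in environments whose losses change unpredictably. When the state space is large, the standard model is the linear MDP (Jin et al., 2020), in which both transitions and losses are linear in $d$ known features.

Kong et al. (2023) observed that this model is a linear bandit whose arms are policies, each represented by its expected feature vector, or *feature visitation*. Exponential weights over a finite policy class then gave regret $\tilde{\mathcal O}(K^{4/5})$. The same view later led to $\tilde{\mathcal O}(\sqrt K)$ regret (Liu et al., 2024a), and this rate is now attainable in polynomial time (Liu et al., 2026; Kulkarni et al., 2026).

These results leave the adversary little freedom. However many states there are, it controls only $d$ numbers per step, and it must use the features that describe the dynamics. A system designer may understand the dynamics, but has no reason to expect users or competitors to obey the same features. With a horizon of one, no such restriction is needed: EXP4 competes with any policy class under arbitrary contexts and arbitrary losses (Auer et al., 2002). This raises the following question.

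> *Are linear transitions alone enough for an EXP4-type guarantee?*

In this paper, we show that they are. Once losses are arbitrary, the value of a policy is no longer linear in any low-dimensional vector. However, the contribution of a single state to that value is still linear, in the tensor product of the policy's action at that state and its feature visitation one step earlier. We therefore form a different linear bandit estimator at each state and combine them in one distribution over policies.

Let $H$ be the horizon. Our contributions are the following.

- **Arbitrary losses.** We obtain high-probability regret $\tilde{\mathcal O}(\mathrm{poly}(d,H)\sqrt{AK\log|\Pi|})$, independent of the number of states (Theorem 1). Initial states and revealed features may be adversarial, so the transition kernel may change in every episode. Infinite action sets are covered when the loss is linear in action features, with coefficients that depend arbitrarily on the state.
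- **The optimal rate.** For $A\ge d$, every algorithm suffers regret $\Omega(d\sqrt{AK\log|\Pi|})$ once $K$ and $|\Pi|$ are large enough (Theorem 2). For fixed $H$, this matches our upper bound up to logarithms if $A\ge d^4$, or if $\min\{A,\log|\Pi|\}\ge d^2$. With a simulator it matches for all $A\ge d$.
- **A simulator cannot replace the kernel.** Known transitions allow regret $\mathcal O(H\sqrt{dAK\log|\Pi|})$. No simulator budget that is independent of the number of states achieves this rate.
- **A new tool.** The bias of our estimator is an integral against an unknown measure. We cancel it with a *reserve* of past transitions, each kept unread and then used once at a random time.

**Table 1.** Results with bandit feedback. Logarithmic factors and terms not growing with $K$ are omitted.

| | Losses | Initial state, features | Comparator¹ | Regret |
|---|---|---|---|---|
| Kong et al. (2023)² | linear | fixed | all | $d^{7/5}H^{12/5}K^{4/5}$ |
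| Liu et al. (2024b)³ | linear | fixed | all | $\mathrm{poly}(d,A,H)K^{2/3}$ |
| Liu et al. (2024a) | linear | fixed | all | $d^{7/2}H^{7/2}\sqrt K$ |
| Liu et al. (2026) | linear | fixed | all | $d^5H^{9/2}\sqrt K$ |
| Kulkarni et al. (2026) | linear | fixed | all | $d^3H^4\sqrt K$ |
| **Theorem 1** | **arbitrary** | **adversarial** | any $\Pi$ | $Hd\sqrt{AK\log\lvert\Pi\rvert}+H^2d^2\sqrt{K(Hd^2+\log\lvert\Pi\rvert)}$ |
| **Theorem 2** | arbitrary | fixed | some $\Pi$ | $\Omega(d\sqrt{AK\log\lvert\Pi\rvert})$ |

¹ With linear losses, fixed known features and a fixed initial state, a class with $\log|\Pi|=\tilde{\mathcal O}(dH)$ contains a near-optimal policy. Our setting therefore includes that one (Corollary 1).
² Under an exploratory assumption.
³ The features are unknown and belong to a given class.

## 2 Related Work

**Linear MDPs.** Jin et al. (2020) gave an efficient $\sqrt K$-regret algorithm for stochastic losses. Wagenmaker and Jamieson (2022) introduced the least-squares recursion for feature visitations, which Kong et al. (2023) adopted and which we also use. We stabilize it by truncating poorly covered features, as done in other forms by Sherman et al. (2024) and Cassel and Rosenberg (2024). Agnostic policy learning with low-rank dynamics was studied by Sekhari et al. (2021). They show that, without information about the features, the sample complexity is exponential in the rank.

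**Adversarial losses in MDPs.** The study of linear adversarial MDPs with bandit feedback began with Neu and Olkhovskaya (2021) and Luo et al. (2021). Table 1 lists later results. For linear mixture MDPs, Zhao et al. (2023) allow unstructured losses, with regret polynomial in the number of states. General bounds based on decision-estimation coefficients either pay for a class of transition models or assume linear losses; see Liu et al. (2025). Linear MDPs have no small model class, because their transition measures are unrestricted.

The closest work is Liu et al. (2024b) on low-rank MDPs. They build a loss estimator from the previous step's feature visitation, and point out that it applies to any loss function. We take this one-step-back idea from them. Their algorithms use an initial exploration phase and uniform action exploration, and have $K^{2/3}$ regret. They also show that competing with *all* policies under arbitrary losses costs $\Omega(\sqrt{|\mathcal S|AK})$, and for this reason they assume linear losses. Our result shows that this obstruction comes only from the size of the comparator class.

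Our leverage bonus descends from Bartlett et al. (2008). The weights on the reserve are a form of the leverage-reducing reweighting of Cohen et al. (2015). The paired actions in our lower bound follow constructions for bandits with expert advice (Ito, 2024; Chase et al., 2025).

## 3 Preliminaries

The state space is a disjoint union of measurable layers $\mathcal S_1,\dots,\mathcal S_H$, and $\mathcal A$ is the action set. All functions are measurable.

**Definition 1 (Linear transitions with arbitrary losses).** For each $h<H$ there is an unknown vector $\mu_h=(\mu_{h,1},\dots,\mu_{h,d})$ of signed measures on $\mathcal S_{h+1}$. Their total variations form a vector of Euclidean norm at most $\sqrt d$. Before play begins, an adversary fixes the following for every episode $k\in[K]$:

- an initial state $s_{k,1}\in\mathcal S_1$;
- a loss function $\ell_k:\mathcal S\times\mathcal A\to[0,1]$;
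- a feature map $\phi_k:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi_k(s,a)\|_2\le1$, such that
$$P_k(\cdot\mid s,a)=\langle\phi_k(s,a),\mu_h\rangle$$
is a probability measure for all $s\in\mathcal S_h$, $a\in\mathcal A$ and $h<H$.

In episode $k$, the learner receives $s_{k,1}$ and $\phi_k$, and runs a policy $\pi_k$ under $P_k$. It observes the trajectory and the losses along it. The usual linear MDP has $\phi_k\equiv\phi$ and a fixed initial state.

Let $V_k^\pi$ be the expected total loss of $\pi$ in episode $k$. For a finite class $\Pi$ of policies $\pi:\mathcal S\to\mathcal A$, the regret is
$$\mathrm{Reg}(K;\Pi)=\sum_{k=1}^KV_k^{\pi_k}-\min_{\pi\in\Pi}\sum_{k=1}^KV_k^\pi .$$

To treat finite and infinite action sets together, we write
$$\ell_k(s,a)=\langle\psi(s,a),\theta_k(s)\rangle ,\tag{1}$$
where $\psi(s,a)\in\mathbb R^m$ is known and $\theta_k(s)$ is an arbitrary function of the state. Our main case is the **unstructured case**: $|\mathcal A|=A$, $m=A$ and $\psi(s,a)=e_a$. There, (1) is no restriction at all. Another case is $\psi=\phi$, the usual model with a separate loss vector at every state. Set $\kappa=1$ in the unstructured case and $\kappa=m$ otherwise.

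We write $\|x\|_M=\sqrt{x^\top Mx}$, and $M^+$ for the pseudoinverse. Integrals over $\mathcal S_{h+1}$ are taken against $\sum_i|\mu_{h,i}|$, and $\mu_h(s)\in\mathbb R^d$ denotes the density of $\mu_h$. Statements about densities hold almost everywhere.

## 4 Algorithm

Suppose that $\pi$ has feature visitation $x_{\pi,h-1}$ at step $h-1$. Its state at step $h$ then has density $\langle x_{\pi,h-1},\mu_{h-1}(s)\rangle$, so its expected loss at that step is
$$\int_{\mathcal S_h}\big\langle\,\psi(s,\pi(s))\otimes x_{\pi,h-1},\ \theta_k(s)\otimes\mu_{h-1}(s)\,\big\rangle\,ds .$$
For each $s$, the integrand defines a linear bandit of dimension $md$ whose arms are the policies. The unknown density $\mu_{h-1}(s)$ is part of the loss vector, so it never has to be estimated.

In episode $k$, the algorithm has a distribution $p_k$ on $\Pi$, estimated visitations $\hat x_{\pi,h}$, and error widths $\epsilon_{\pi,h}$. We usually omit the index $k$. Set $\hat x_{\pi,0}=1\in\mathbb R$ and $\epsilon_{\pi,0}=0$. For $s\in\mathcal S_h$, define
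$$z_\pi(s)=\psi(s,\pi(s))\otimes\hat x_{\pi,h-1},\qquad \Sigma(s)=\sum_\pi p_k(\pi)z_\pi(s)z_\pi(s)^\top,$$
$$G_s(\pi,\pi')=z_\pi(s)^\top\Sigma(s)^+z_{\pi'}(s).$$
A loss observed at $s$ while running $\pi'$ is charged to $\pi$ with weight $G_s(\pi,\pi')$. The resulting variance and bias are controlled by
$$b_\pi(s)=\min\Big\{1,\ \eta H\,G_s(\pi,\pi)+\epsilon_{\pi,h-1}+\sum_{\pi'}p_k(\pi')\,|G_s(\pi,\pi')|\,\epsilon_{\pi',h-1}\Big\}.\tag{2}$$

For $\delta\in(0,1/7)$, the parameters are
$$\iota=\log\frac{3dHK}\delta,\qquad L=Hd^2\iota+\log|\Pi|,\qquad \xi=10\sqrt L,\qquad \lambda=(dK)^{-2},$$
$$\eta=\min\Big\{\frac1{1000Hd\iota},\ \frac1{Hd}\sqrt{\frac{\log(|\Pi|/\delta)}{mK\iota}}\Big\},\qquad n=\lceil4\eta K\rceil,\qquad q=\frac{4\eta}n\le\frac1K .$$
For each $h<H$, the algorithm keeps a regression set $\mathcal D_h$ and a reserve $\mathcal R_h$. Both are lists of pairs (feature, next state).

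---

**Algorithm 1: State-wise GeometricHedge**

Initialize $w_1(\pi)=1$ for all $\pi$, and $\mathcal D_h=\mathcal R_h=\emptyset$. For $k=1,\dots,K$:

1. Receive $s_{k,1}$ and $\phi_k$. Set $p_k\propto w_k$. Compute $Q_h$ as in Section 4.1, and $\hat x_{\pi,h},\epsilon_{\pi,h}$ as in Section 4.2.
2. Draw $\pi_k\sim p_k$ and run it for the whole episode. Let $\tau_k$ be the cut time of its trajectory (Section 4.1).
3. With $\mathrm{clip}$ denoting projection onto $[-\frac1{\eta H},\frac1{\eta H}]$, set
$$\hat V_k^\pi=\sum_{h\le\tau_k}\mathbb 1\{b_\pi(s_{k,h})<1\}\ \mathrm{clip}\big(G_{s_{k,h}}(\pi,\pi_k)\big)\ \ell_k(s_{k,h},a_{k,h}).$$
4. *Open* each entry $(v_j,\tilde s_j)$ of each reserve independently with probability $q$. Delete the opened entries and set
$$B_k^\pi=2\eta\,b_\pi(s_{k,1})+\sum_{j\text{ opened}}b_\pi(\tilde s_j).$$
5. Update $w_{k+1}(\pi)=w_k(\pi)\exp(-\eta\hat V_k^\pi+B_k^\pi)$.
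6. Store the new transitions as described in Section 4.1.

---

### 4.1 Reserve Construction

The bias of $\hat V_k^\pi$ will be at most $\int b_\pi\nu$, where $\nu$ dominates both the state densities and their estimation errors. This integral is hard to evaluate. The measure $\nu$ depends on $\mu$. The function $b_\pi$ depends, through $p_k$, on all the data used so far. Fresh samples from $\nu$ may be unavailable, because the adversary controls the initial state. The reserve supplies samples that the learner has not yet used.

Consider a list $J$ of vectors $v_j$. For weights $\omega\in[0,1]^J$, put
$$\Gamma_\omega=\lambda I+\frac1n\sum_{j\in J}\omega_jv_jv_j^\top .$$
Call $\omega$ *admissible* if $\omega_jv_jv_j^\top\preceq\Gamma_\omega$ for all $j$. Let $\Gamma(J)$ be $\Gamma_\omega$ for the admissible $\omega$ that maximizes $\sum_j\omega_j$.

At the start of an episode, let $\Gamma_h=\Gamma(\mathcal R_h)$. This uses only the features in the reserve, and not its states. Let $\Lambda_h=I+\sum_{(v,s')\in\mathcal D_h}vv^\top$ and
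$$Q_h^\circ=\Gamma_h^{-1}+H^2\xi^2\Lambda_h^{-1}.$$
Obtain $Q_h$ by rounding the entries of $Q_h^\circ+I/6$ symmetrically to the nearest multiples of $1/(3d)$. The rounding error has operator norm at most $1/6$, so
$$Q_h^\circ\preceq Q_h\preceq Q_h^\circ+I/3.\tag{3}$$

The **cut time** $\tau$ of a trajectory is the first $h<H$ with $\|\phi_k(s_h,a_h)\|_{Q_h}>1$. If there is none, $\tau=H$. Transitions are stored as follows.

- For $h<\tau$, add $(\phi_k(s_h,a_h),s_{h+1})$ to $\mathcal D_h$.
- If $\tau<H$, let $v=\phi_k(s_\tau,a_\tau)$. Add $(v,s_{\tau+1})$ to $\mathcal R_\tau$ if $\|v\|_{\Gamma_\tau^{-1}}^2>1/3$, and to $\mathcal D_\tau$ otherwise.
- Discard the rest of the trajectory.

A state placed in a reserve thus affects no update until it is opened. For $s\in\mathcal S_{h+1}$, define
$$\nu(s)=\frac1n\sum_{j\in\mathcal R_h}\langle v_j,\mu_h(s)\rangle+\sqrt\lambda\,\|\mu_h(s)\|_1 .\tag{4}$$
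The second summand has integral at most $d\sqrt\lambda=1/K$.

**Lemma 1.** *Let $K\ge2$.*

*(i) In every episode, $|\langle v,\mu_h(s)\rangle|\le\|v\|_{Q_h}\,\nu(s)$ for all $v\in\mathbb R^d$ and $s\in\mathcal S_{h+1}$.*

*(ii) With probability at least $1-\delta$,*
$$\int_{\mathcal S_{h+1}}\nu\le100d\iota\quad\text{in every episode and for every }h<H,\tag{5}$$
*and the number $N_{\rm cut}$ of episodes with $\tau_k<H$ is at most $Hd\iota(96n+6H^2\xi^2)$.*

The proof is in Appendix B.

### 4.2 Feature Visitation Estimation

We estimate the visitations of the truncated process,
$$x_{\pi,h}=\mathbb E_\pi\big[\phi_k(s_h,a_h)\,\mathbb 1\{\tau>h\}\big],\qquad 1\le h<H.$$
For $s\in\mathcal S_h$, let $\bar\phi_\pi(s)$ equal $\phi_k(s,\pi(s))$ if this vector has $Q_h$-norm at most one, and zero otherwise. Define
$$\hat x_{\pi,1}=\bar\phi_\pi(s_{k,1}),\qquad \hat x_{\pi,h+1}=\sum_{(v,s')\in\mathcal D_h}\bar\phi_\pi(s')\,v^\top\Lambda_h^{-1}\hat x_{\pi,h},\qquad \epsilon_{\pi,h}=\xi\sum_{t=1}^{h-1}\|\hat x_{\pi,t}\|_{\Lambda_t^{-1}} .$$
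Write $\bar\epsilon_{k,h}=\big(\sum_\pi p_k(\pi)\epsilon_{\pi,h}^2\big)^{1/2}$.

**Lemma 2.** *Suppose $K\ge H^2\xi^2$. With probability at least $1-2\delta$,*
$$\|\hat x_{\pi,h}-x_{\pi,h}\|_{Q_h}\le\epsilon_{\pi,h}\quad\text{in every episode, for all }\pi\in\Pi\text{ and }1\le h<H,\tag{6}$$
*and $\sum_k\bar\epsilon_{k,h}^2\le45H^2\xi^2d\iota$ for every $h<H$.*

The proof is in Appendix C.

## 5 Analysis

We first bound the regret in terms of the widths and the number of cuts.

**Lemma 3.** *Outside an event of probability $4\delta$, conditions (5) and (6) imply*
$$\mathrm{Reg}(K;\Pi)=\mathcal O\Big(\underbrace{\frac{\log(|\Pi|/\delta)}\eta+\eta H^2d^2m\iota K+H\sqrt{K\iota}}_{\text{exponential weights}}+\underbrace{d\iota\sqrt{\kappa d}\sum_{k,h}\bar\epsilon_{k,h}}_{\text{estimation}}+\underbrace{H(N_{\rm cut}+\iota)}_{\text{truncation}}\Big).$$

As in Kong et al. (2023), we also consider a learner with a *simulator*. Given a policy, the simulator returns a trajectory of the current episode's dynamics, without losses and at no cost.

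**Theorem 1.** *With probability at least $1-7\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K;\Pi)=\mathcal O\Big(Hd\sqrt{mK\iota\log(|\Pi|/\delta)}+H^2d^2\sqrt{\kappa KL\iota^3}+H^4dL\iota\Big).$$
*In particular, for arbitrary losses on $A$ actions,*
$$\mathrm{Reg}(K;\Pi)=\tilde{\mathcal O}\Big(Hd\sqrt{AK\log|\Pi|}+H^2d^2\sqrt{K(Hd^2+\log|\Pi|)}+H^4d(Hd^2+\log|\Pi|)\Big).$$
*If a simulator is available, a variant of the algorithm satisfies these bounds without the middle term.*

Lemma 3 and Theorem 1 are proved in Appendix A.

In the leading term, each state contributes a bandit of dimension $dA$, and each layer has $\nu$-mass $\tilde{\mathcal O}(d)$. The next theorem shows that both factors of $d$ are necessary.

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Let $A\ge d\ge12$, $H\ge3$, $M\ge(d^2A)^5$, $K\ge d^6A\log M$ and $T<\infty$. There are a finite state space, a fixed initial state, a fixed feature map and a class $\Pi$ of at most $M$ policies such that every learner making at most $T$ simulator calls has*
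$$\mathbb E\,\mathrm{Reg}(K;\Pi)\ge c_0\,d\sqrt{AK\log M}$$
*for some $\mu$ and some loss sequence. This holds even if the learner may act outside $\Pi$, knows all feature visitations exactly, and may query the simulator at arbitrary state-action pairs.*

In contrast, standard importance weighting does better when the kernel is known.

**Proposition 1.** *If $\mu$ is known, expected regret $H\sqrt{2dAK\log|\Pi|}$ is attainable in the unstructured case.*

Both are proved in Appendix D. Finally, Theorem 1 gives guarantees against all Markov policies under a condition on the *average* loss alone (Appendix E).

**Corollary 1.** *Consider the unstructured case with fixed $\phi$ and a fixed initial state. Let $\mathcal G$ be a finite class of functions on $\mathcal S\times\mathcal A$. Suppose that, for some $g\in\mathcal G$ and vectors $\|\vartheta_h\|_2\le\sqrt d$,*
$$\Big|\frac1K\sum_k\ell_k(s,a)-g(s,a)-\langle\phi(s,a),\vartheta_h\rangle\Big|\le\zeta\qquad\text{for all }h,\ s\in\mathcal S_h,\ a\in\mathcal A .$$
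*One can construct from $\phi$ and $\mathcal G$ a class with $\log|\Pi|\le\log|\mathcal G|+dH\iota$, for which the regret against all Markov policies is at most $\mathrm{Reg}(K;\Pi)+2H(\zeta K+1)$.*

For example, take $\mathcal G=\{0\}$ and $\zeta=0$. The regret against all policies is then $\tilde{\mathcal O}(\sqrt K)$ whenever the average loss is linear, even if no individual loss is close to linear.

**Discussions.** Each of the three remaining structural assumptions is needed in some form.

- Without a restriction on the comparator, the regret depends on the number of states (Liu et al., 2024b).
- Without information about the features, learning is exponentially hard in the rank (Sekhari et al., 2021).
- If the hidden part $\mu$ of the kernel is also adversarial, the regret is exponential in $H$ even in tabular problems (Tian et al., 2021).

Our results also have limits. Like EXP4, the algorithm enumerates $\Pi$. Each episode takes one semidefinite program per layer and a number of further operations polynomial in $|\Pi|,K,d,m,H$. The adversary is oblivious, as in the earlier $\sqrt K$ results of Table 1; our proof fails if it can react to the reserved states. We do not claim optimality in $H$, or in $d$ when $A$ is small.

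## 6 Conclusion

Linear transitions alone make bandit learning against arbitrary losses possible at the $\sqrt K$ rate. The reduction of Kong et al. (2023) extends to this setting when it is carried out state by state. For a fixed horizon and many actions, the minimax regret is $\tilde\Theta(d\sqrt{AK\log|\Pi|})$, with or without a simulator. The optimal dependence on $d$ for few actions remains open, as does the case of an adversary who observes the learner's states.

## Appendix A. Analysis of Algorithm 1

**Deferred sampling.** Until an entry $(v_j,\tilde s_j)$ of $\mathcal R_h$ is opened, $\tilde s_j$ influences only the discarded part of one trajectory. The adversary's choices are fixed in advance. We may therefore draw $\tilde s_j\sim\langle v_j,\mu_h\rangle$ at the moment of opening, without changing the law of the algorithm's variables. The regret is a function of $\pi_1,\dots,\pi_K$, so its law is also unchanged. Appendices A–C analyze this equivalent process.

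Let $\mathbb E_k$ denote expectation given the history up to the end of line 1 in episode $k$. Given this history, $\hat V_k^\pi$ and $B_k^\pi$ are independent.

**Lemma 4.** *Let $X_k$ be bounded and determined by the end of episode $k$. Each of the following holds with probability at least $1-\delta$.*

*(a) $\sum_kX_k\le\sum_k\log\mathbb E_ke^{X_k}+\log(1/\delta)$.*

*(b) If $X_k\in[0,1]$, then $\sum_k\mathbb E_kX_k\le2\sum_kX_k+2\log(1/\delta)$.*

*Proof.* For (a), apply Markov's inequality to $\prod_k(e^{X_k}/\mathbb E_ke^{X_k})$, which has mean one. For (b), apply (a) to $-X_k$ and use $e^{-x}\le1-x/2$ on $[0,1]$. ∎

For the next three lemmas, fix an episode. The symbols $\mathbb E_{\pi\sim p}$ and $\mathbb E_{\pi'\sim p}$ denote independent averages over $p=p_k$.

**Lemma 5.** *For $s\in\mathcal S_h$ and $\pi\in\Pi$,*
$$\mathbb E_{\pi'\sim p}\big[G_s(\pi,\pi')z_{\pi'}(s)\big]=z_\pi(s),\qquad \mathbb E_{\pi'\sim p}\,G_s(\pi,\pi')^2=G_s(\pi,\pi).\tag{7}$$
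*Moreover, $\mathbb E_{\pi\sim p}\,b_\pi(s)\le\eta Hmd+2\sqrt{\kappa d}\ \bar\epsilon_{k,h-1}$.*

*Proof.* Since $p$ has full support, $z_\pi(s)$ lies in the range of $\Sigma(s)$. The identities follow from $\Sigma\Sigma^+z_\pi=z_\pi$ and $\Sigma^+\Sigma\Sigma^+=\Sigma^+$.

Next, $\mathbb E_{\pi\sim p}G_s(\pi,\pi)=\operatorname{rank}\Sigma(s)\le md$, and $\mathbb E_{\pi\sim p}\epsilon_{\pi,h-1}\le\bar\epsilon_{k,h-1}$. It remains to prove
$$\mathbb E_{\pi,\pi'\sim p}\big[|G_s(\pi,\pi')|\,\epsilon_{\pi',h-1}\big]\le\sqrt{\kappa d}\ \bar\epsilon_{k,h-1}.$$
For $\kappa=m$, this follows from Cauchy–Schwarz and (7).

In the unstructured case, let $\Pi_a=\{\pi:\pi(s)=a\}$. The matrix $\Sigma(s)$ is block diagonal, with one block of rank at most $d$ for each action. Hence $G_s$ vanishes across different sets $\Pi_a$, and $\sum_{\pi,\pi'\in\Pi_a}p(\pi)p(\pi')G_s(\pi,\pi')^2\le d$. Applying Cauchy–Schwarz within each block, and then over $a$, bounds the left side by
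$$\sum_a\sqrt{d\;p(\Pi_a)\sum_{\pi'\in\Pi_a}p(\pi')\epsilon_{\pi',h-1}^2}\ \le\ \sqrt d\ \bar\epsilon_{k,h-1}.\qquad∎$$

To include the first layer, integrate over $\mathcal S_1$ against the point mass at $s_{k,1}$, and set $x_{\pi,0}=\mu_0(s)=\nu(s)=1$ there. For $s\in\mathcal S_h$, define
$$P_\pi(s)=\langle x_{\pi,h-1},\mu_{h-1}(s)\rangle,\qquad \hat P_\pi(s)=\langle\hat x_{\pi,h-1},\mu_{h-1}(s)\rangle,\qquad \ell_\pi(s)=\ell_k(s,\pi(s)).$$
Then $P_\pi$ is the density of $s_h$ under $\pi$, restricted to the event $\tau\ge h$. By convexity, $\|x_{\pi,h}\|_{Q_h}\le1$. So Lemma 1(i) and (6) give
$$0\le P_\pi(s)\le\nu(s),\qquad |P_\pi(s)-\hat P_\pi(s)|\le\epsilon_{\pi,h-1}\,\nu(s).\tag{8}$$
Define
$$\bar V_k^\pi=\sum_h\int_{\mathcal S_h}\ell_\pi P_\pi,\qquad D_k^\pi=\sum_h\int_{\mathcal S_h}b_\pi\nu .$$
Since losses lie in $[0,1]$,
$$0\le\bar V_k^\pi\le V_k^\pi\le\bar V_k^\pi+H\Pr\nolimits_\pi(\tau<H).\tag{9}$$

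**Lemma 6.** *If the bounds (6) hold in episode $k$, then for either sign*
$$\log\mathbb E_k\exp(\pm\eta\hat V_k^\pi)\le\pm\eta\bar V_k^\pi+2\eta D_k^\pi .$$

*Proof.* We have $\mathbb E_k\hat V_k^\pi=\sum_h\int_{\mathcal S_h}F$, where
$$F(s)=\mathbb 1\{b_\pi(s)<1\}\ \mathbb E_{\pi'\sim p}\big[\mathrm{clip}(G_s(\pi,\pi'))\,\ell_{\pi'}(s)P_{\pi'}(s)\big].$$
We claim that $|F-\ell_\pi P_\pi|\le b_\pi\nu$ pointwise. If $b_\pi(s)=1$, then $F(s)=0$ and the claim follows from (8).

Suppose $b_\pi(s)<1$, and abbreviate $G=G_s(\pi,\pi')$. Take the inner product of the first identity in (7) with $\theta_k(s)\otimes\mu_{h-1}(s)$. This gives $\mathbb E_{\pi'\sim p}[G\ell_{\pi'}\hat P_{\pi'}]=\ell_\pi\hat P_\pi$. Therefore
$$|F-\ell_\pi P_\pi|\le\mathbb E_{\pi'\sim p}\big[|G-\mathrm{clip}\,G|\,P_{\pi'}\big]+|\hat P_\pi-P_\pi|+\mathbb E_{\pi'\sim p}\big[|G|\,|P_{\pi'}-\hat P_{\pi'}|\big].$$
Note that $|G-\mathrm{clip}\,G|\le\eta HG^2$. By (7) and (8), the three terms are at most $\nu(s)$ times the three summands in (2). This proves the claim, and so $|\mathbb E_k\hat V_k^\pi-\bar V_k^\pi|\le D_k^\pi$.

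For the second moment, Cauchy–Schwarz over the steps, (7) and (8) give
$$\eta\,\mathbb E_k(\hat V_k^\pi)^2\le\sum_h\int_{\mathcal S_h}\mathbb 1\{b_\pi(s)<1\}\,\eta H\,G_s(\pi,\pi)\,\nu(s)\,ds\le D_k^\pi .$$
Clipping ensures $|\eta\hat V_k^\pi|\le1$. The lemma follows from $e^x\le1+x+x^2$ on $[-1,1]$. ∎

The reserve cancels the term $2\eta D_k^\pi$ for every policy.

**Lemma 7.** *We have $\log\mathbb E_ke^{-B_k^\pi}\le-2\eta D_k^\pi+2\eta H/K$ and $\log\mathbb E_ke^{B_k^\pi}\le8\eta D_k^\pi$.*

*Proof.* For an entry $j$ of $\mathcal R_h$, let $\beta_j=\int_{\mathcal S_{h+1}}b_\pi(s)\langle v_j,\mu_h(s)\rangle\,ds$. Summing over all reserves, (4) gives
$$D_k^\pi-\frac HK\le b_\pi(s_{k,1})+\frac1n\sum_j\beta_j\le D_k^\pi .$$
The entries contribute independently to $B_k^\pi$. On $[0,1]$ we have $e^{-b}\le1-b/2$ and $e^b\le1+2b$. Thus entry $j$ contributes at most $-q\beta_j/2$ to the first logarithm and at most $2q\beta_j$ to the second. Now use $q=4\eta/n$. ∎

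**Proof of Lemma 3.** Put $Y_k^\pi=-\eta\hat V_k^\pi+B_k^\pi$ and $X_k=\log\mathbb E_{\pi\sim p_k}e^{Y_k^\pi}$. The total weights telescope, so for every $\pi^*\in\Pi$,
$$\sum_kX_k\ge\sum_kY_k^{\pi^*}-\log|\Pi| .$$
Apply Lemma 4(a) to $X_k$, and to each sequence $-Y_k^{\pi^*}$ at level $\delta/|\Pi|$. Outside an event of probability $2\delta$, for all $\pi^*$,
$$0\le\sum_k\log\mathbb E_ke^{X_k}+\sum_k\log\mathbb E_ke^{-Y_k^{\pi^*}}+2\log(|\Pi|/\delta).\tag{10}$$

Now suppose (5) and (6) hold. By independence, Lemmas 6 and 7, and (9),
$$\log\mathbb E_ke^{-Y_k^{\pi^*}}\le\eta V_k^{\pi^*}+2\eta H/K,\qquad \log\mathbb E_ke^{Y_k^\pi}\le y_\pi:=-\eta\bar V_k^\pi+10\eta D_k^\pi .$$
Condition (5) gives $D_k^\pi\le100Hd\iota$, so $10\eta D_k^\pi\le1$. Also $\eta H\le1$. Hence $|y_\pi|\le1$ and $y_\pi^2\le\eta^2H^2+10\eta D_k^\pi$. It follows that
$$\log\mathbb E_ke^{X_k}\le\mathbb E_{\pi\sim p_k}\big[-\eta\bar V_k^\pi+20\eta D_k^\pi\big]+\eta^2H^2 .$$
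Substituting into (10),
$$\sum_k\big(\mathbb E_{\pi\sim p_k}\bar V_k^\pi-V_k^{\pi^*}\big)\le\frac{2\log(|\Pi|/\delta)}\eta+20\sum_k\mathbb E_{\pi\sim p_k}D_k^\pi+\eta H^2K+2H.\tag{11}$$
By Lemma 5 and (5),
$$\mathbb E_{\pi\sim p_k}D_k^\pi\le100d\iota\Big(\eta H^2md+2\sqrt{\kappa d}\sum_{h<H}\bar\epsilon_{k,h}\Big).\tag{12}$$
Finally, use the Azuma–Hoeffding inequality, (9), and Lemma 4(b) for $\mathbb 1\{\tau_k<H\}$. Outside a further event of probability $2\delta$,
$$\sum_kV_k^{\pi_k}\le\sum_k\mathbb E_{\pi\sim p_k}\bar V_k^\pi+H\sqrt{K\iota}+2H(N_{\rm cut}+\iota).$$
Together with (11) and (12), this proves the lemma. ∎

**Proof of Theorem 1.** If $K<H^2\xi^2$, the regret is at most $HK\le100H^3L$, and we are done. Otherwise Lemmas 1–3 hold together with probability at least $1-7\delta$.

By Lemma 2 and Cauchy–Schwarz, $\sum_{k,h}\bar\epsilon_{k,h}\le H^2\xi\sqrt{45Kd\iota}$. The estimation term is therefore $\mathcal O(H^2d^2\sqrt{\kappa KL\iota^3})$. By Lemma 1 and $n\le4\eta K+1$, the truncation term is $\mathcal O(\eta H^2d\iota K+H^4dL\iota)$. The choice of $\eta$ gives
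$$\frac{\log(|\Pi|/\delta)}\eta+\eta H^2d^2m\iota K=\mathcal O\Big(Hd\sqrt{mK\iota\log(|\Pi|/\delta)}+HdL\iota\Big).$$
Adding these terms proves the stated bound.

With a simulator, change only the estimates and widths in line 1. Let $\hat x_{\pi,h}$ be the average of $\phi_k(s_h,a_h)\mathbb 1\{\tau>h\}$ over $\lceil2dK^2\log(2dHK|\Pi|/\delta)\rceil$ rollouts of $\pi$, and let $\epsilon_{\pi,h}=1/K$ for $h\ge1$. After multiplication by $Q_h^{1/2}$, each sample has coordinates in $[-1,1]$. Hoeffding's inequality and a union bound give (6) with probability at least $1-\delta$.

Lemmas 1 and 3 are unaffected. The estimation term becomes $\mathcal O(Hd\iota\sqrt{md})$, which the first term absorbs because $K\ge d\iota$. ∎

## Appendix B. Analysis of the Reserve

**Lemma 8.** *The maximizing weights in the definition of $\Gamma(J)$ dominate every admissible vector coordinatewise. Moreover:*

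*(a) If $J\subseteq J'$, then $\Gamma(J)\preceq\Gamma(J')$.*

*(b) If $\|v\|^2_{\Gamma(J)^{-1}}>1/3$, then $\det\Gamma(J\cup\{v\})\ge(1+\frac1{3n})\det\Gamma(J)$.*

*Proof.* The admissible set is compact and contains zero. It is closed under coordinatewise maxima, because $\Gamma_\omega$ increases with $\omega$. The maximizer of the sum is therefore its greatest element.

For (a), extend the weights on $J$ by zeros, which keeps them admissible.

For (b), keep the weights on $J$ and give $v$ the weight $\omega=\min\{1,\|v\|_{\Gamma(J)^{-1}}^{-2}\}$. Then $\omega vv^\top\preceq\Gamma(J)$, so the extended weights are admissible. Hence $\Gamma(J\cup\{v\})\succeq\Gamma(J)+\omega vv^\top/n$. The matrix determinant lemma finishes the proof, since $\omega\|v\|_{\Gamma(J)^{-1}}^2\ge1/3$. ∎

We also use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11). Each $\mathcal D_h$ receives at most one vector per episode, of norm at most one. Measuring each vector with the matrix $\Lambda_h$ in force just before it is added,
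$$\sum_{v\text{ added to }\mathcal D_h}\|v\|^2_{\Lambda_h^{-1}}\le2d\log(1+K)\le2d\iota.\tag{13}$$

**Proof of Lemma 1.** *(i)* Write $\Gamma=\Gamma_h$, with weights $\omega$. Expanding $v=\Gamma\Gamma^{-1}v$ gives
$$\langle v,\mu_h(s)\rangle=\lambda\langle\Gamma^{-1}v,\mu_h(s)\rangle+\frac1n\sum_j\omega_j\,(v_j^\top\Gamma^{-1}v)\,\langle v_j,\mu_h(s)\rangle .$$
Admissibility says that $\omega_j\|v_j\|^2_{\Gamma^{-1}}\le1$. Since $\omega_j\le1$, it follows that $\omega_j|v_j^\top\Gamma^{-1}v|\le\|v\|_{\Gamma^{-1}}$. Each $\langle v_j,\mu_h(s)\rangle$ is a transition density, hence nonnegative. Also $\lambda\|\Gamma^{-1}v\|_2\le\sqrt\lambda\|v\|_{\Gamma^{-1}}$. Thus $|\langle v,\mu_h(s)\rangle|\le\|v\|_{\Gamma^{-1}}\nu(s)$, and $\Gamma^{-1}\preceq Q_h$ by (3).

*(ii)* Fix $h$. For each $i\ge1$, draw in advance $K$ opening coins for the $i$-th entry that $\mathcal R_h$ might receive. Call index $i$ *permanent* if none of its coins says to open. These events are independent, and each has probability $(1-q)^K\ge1/4$.

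Suppose a permanent entry $v$ is added. The reserve at the start of that episode contains the list $J$ of all earlier permanent entries. By Lemma 8(a),
$$\|v\|^2_{\Gamma(J)^{-1}}\ge\|v\|^2_{\Gamma_h^{-1}}>1/3 .$$
By Lemma 8(b), adding $v$ to $J$ raises $\log\det\Gamma(J)$ by at least $\log(1+\frac1{3n})\ge\frac1{4n}$. The total increase is at most $d\log(1+K/\lambda)\le3d\iota$. So at most $12nd\iota$ permanent entries are ever added.

Among the first $\lceil96nd\iota\rceil$ indices, the expected number of permanent ones is at least $24nd\iota$. By the Chernoff bound, their number exceeds $12nd\iota$ except with probability $e^{-3nd\iota}\le\delta/H$. Hence, with probability at least $1-\delta$, every reserve receives at most $96nd\iota$ entries in total. By (4), this gives (5).

It remains to count cuts whose feature $v$ goes to $\mathcal D_h$. Such a $v$ has $\|v\|_{Q_h}^2>1$ and $\|v\|^2_{\Gamma_h^{-1}}\le1/3$. By (3), $H^2\xi^2\|v\|_{\Lambda_h^{-1}}^2>1/3$. By (13), there are at most $6H^2\xi^2d\iota$ such cuts per layer. ∎

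## Appendix C. Analysis of the Feature Visitation Estimators

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $v_i$ be predictable vectors, let $e_i$ be conditionally centered and $1$-sub-Gaussian, and let $\Lambda^{(t)}=I+\sum_{i\le t}v_iv_i^\top$. Then, with probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{i\le t}v_ie_i\Big\|^2_{(\Lambda^{(t)})^{-1}}\le\log\det\Lambda^{(t)}+2\log(1/\delta').\tag{14}$$

**Proof of Lemma 2.**

*Step 1: decomposing the error.* Fix $k$ and $\pi$, and omit $\pi$ from the notation. Define
$$\mathcal T_t=\int_{\mathcal S_{t+1}}\bar\phi(s)\mu_t(s)^\top ds,\qquad \hat{\mathcal T}_t=\sum_{(v,s')\in\mathcal D_t}\bar\phi(s')v^\top\Lambda_t^{-1}.$$
Then $x_{t+1}=\mathcal T_tx_t$, $\hat x_{t+1}=\hat{\mathcal T}_t\hat x_t$ and $\hat x_1=x_1$. Consequently,
$$\hat x_h-x_h=\sum_{t=1}^{h-1}\mathcal T_{h-1}\cdots\mathcal T_{t+1}(\hat{\mathcal T}_t-\mathcal T_t)\hat x_t .$$
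For a unit vector $u$ and $s\in\mathcal S_{t+1}$, put
$$f_t(s)=u^\top Q_h^{1/2}\,\mathcal T_{h-1}\cdots\mathcal T_{t+1}\,\bar\phi(s).$$
The vector $\mathcal T_{h-1}\cdots\mathcal T_{t+1}\bar\phi(s)$ is the expected feature at step $h$ starting from $s$, counted only if no cut occurs at steps $t+1,\dots,h$. Its $Q_h$-norm is at most one, so $|f_t|\le1$.

Let $\mu_tf_t=\int f_t\,d\mu_t$, which has Euclidean norm at most $\sqrt d$. Then
$$u^\top Q_h^{1/2}(\hat x_h-x_h)=\sum_{t=1}^{h-1}\hat x_t^\top\Lambda_t^{-1}\Big(\sum_{(v,s')\in\mathcal D_t}v\,\big(f_t(s')-\langle v,\mu_tf_t\rangle\big)-\mu_tf_t\Big).\tag{15}$$

*Step 2: a union bound.* Restrict $u$ to a $1/2$-net of the unit sphere of size at most $5^d$. Since the adversary is oblivious, $f_t$ is a nonrandom function of the tuple $(k,\pi,t,h,u,Q_{t+1},\dots,Q_h)$.

By (3) and $H^2\xi^2\le K$, the entries of each $Q_i$ have absolute value at most $d^2K^2+K+1/3$. They are multiples of $1/(3d)$, so each $Q_i$ takes at most $(3dK)^{3d^2}$ values. The number of tuples is thus at most $K|\Pi|H^25^de^{3Hd^2\iota}$. Let $\delta'$ be $\delta$ divided by this number. Then $\log(1/\delta')\le\log|\Pi|+7Hd^2\iota$.

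Whether a transition enters $\mathcal D_t$ does not depend on its next state. For a fixed tuple, the noise in (15) is therefore conditionally centered. It lies in an interval of length two, so it is $1$-sub-Gaussian.

By (14), with probability at least $1-\delta$, every noise sum in (15) has $\Lambda_t^{-1}$-norm at most $\sqrt{15L}$. The right side of (15) is then at most
$$(\sqrt{15L}+\sqrt d)\sum_{t<h}\|\hat x_t\|_{\Lambda_t^{-1}}\le5\sqrt L\sum_{t<h}\|\hat x_t\|_{\Lambda_t^{-1}} .$$
Passing from the net to the sphere costs a factor two. This proves (6).

*Step 3: summing the widths.* By (3) and (6), $\|\hat x_t-x_t\|_{\Lambda_t^{-1}}\le\epsilon_t/(H\xi)$. Hence
$$\epsilon_{t+1}=\epsilon_t+\xi\|\hat x_t\|_{\Lambda_t^{-1}}\le(1+1/H)\,\epsilon_t+\xi\|x_t\|_{\Lambda_t^{-1}} .$$
Unrolling this recursion and applying Cauchy–Schwarz gives $\epsilon_h^2\le e^2\xi^2H\sum_{t<h}\|x_t\|_{\Lambda_t^{-1}}^2$.

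Let $U_{k,t}=\|\phi_k(s_{k,t},a_{k,t})\|^2_{\Lambda_t^{-1}}\mathbb 1\{\tau_k>t\}\in[0,1]$. Jensen's inequality gives $\mathbb E_{\pi\sim p_k}\|x_{\pi,t}\|^2_{\Lambda_t^{-1}}\le\mathbb E_kU_{k,t}$. By (13), $\sum_kU_{k,t}\le2d\iota$.

Apply Lemma 4(b) at level $\delta/H$ for each $t$. With probability at least $1-\delta$, we get $\sum_k\mathbb E_kU_{k,t}\le6d\iota$ for all $t$. Therefore $\sum_k\bar\epsilon_{k,h}^2\le6e^2H^2\xi^2d\iota\le45H^2\xi^2d\iota$. ∎

## Appendix D. The Lower Bound and Known Transitions

**Proof of Theorem 2.** Set
$$r=\lfloor d/2\rfloor,\qquad J=\lfloor(A-1)/2\rfloor,\qquad C=r^2J,\qquad N=\lfloor M/C\rfloor,\qquad \Delta=\sqrt{\frac{C\log N}{400K}} .$$
The hypotheses imply
$$C\ge\max\{100,\ (r+1)^2,\ d^2A/27\},\qquad N\ge\max\{C^4,\sqrt M\},\qquad 9(r+1)^2\Delta\le1\le\Delta K.\tag{16}$$

*Step 1: the instance.* Only step 3 has nonzero losses. Any later layer has a single state. Unused actions duplicate listed ones, and unused coordinates of $\mu$ are zero.

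At step 1, action $i\in[r]$ has feature $e_i$ and leads to state $i$. At state $i$, action $j\in[r]$ has feature $(e_i+e_{r+j})/2$. Call $(i,j)$ the *route*.

A third-layer state is a triple $(g,\sigma,u)$. It consists of a group $g\in[r]$, signs $\sigma\in\{\pm1\}^N$, and a tag $u\in[(r+1)U]$, where $U=32K(K+T)^2$. Partition the tags uniformly at random into sets $\mathcal U_0,\dots,\mathcal U_r$ of size $U$. The index of the set containing $u$ is the hidden *type* of the state. Let
$$\mu_{2,i}=\mathrm{Unif}\big(\{i\}\times\{\pm1\}^N\times\mathcal U_0\big),\qquad \mu_{2,r+j}=\mathrm{Unif}\big([r]\times\{\pm1\}^N\times\mathcal U_j\big).$$
All features from step 3 on equal $e_1$. Definition 1 holds, and the feature visitations do not depend on the partition.

The actions at step 3 are a null action and the pairs $(l,y)\in[J]\times\{\pm1\}$. A *cell* is an element of $[r]\times[r]\times[J]$, so there are $C$ cells. A hypothesis is a pair $(c,f)$ of a cell and an index $f\in[N]$. Under $(c,f)$, the losses are independent Bernoulli variables, drawn in advance, with the following means:

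- $1/2$ for the null action;
- $1/4$ for $(l,y)$ at a state of type $0$;
- $3/4-(r+1)\Delta\,y\sigma_f\,\mathbb 1\{(g,j,l)=c\}$ for $(l,y)$ at a state of type $j\ge1$.

For $c=(i,j,l)$, the policy $\pi_{c,f}$ takes route $(i,j)$. It plays $(l,\sigma_f)$ if $g=i$, and the null action otherwise. These $CN\le M$ policies form $\Pi$.

*Step 2: removing the tags and the simulator.* At most $K+T$ third-layer states are drawn. Couple the process with one in which tags are drawn without replacement from each $\mathcal U_t$. The two differ with probability at most $(K+T)^2/U$. The learner's expected total loss therefore changes by at most $1/32\le\Delta K/32$.

In the coupled process, average over the random partition. Each new tag is then uniform among the unused tags, whatever its type and the history. So the learner could generate the tags and all simulator outputs by itself.

We are left with the following game. In each round, the learner chooses $(i,j)$ and sees $(g,\sigma)$. Here $\Pr(g=i)=\frac{r+1}{2r}$, and $\sigma$ is uniform and independent. If $g\ne i$, the type is $j$. If $g=i$, the type is $j$ with probability $\frac1{r+1}$ and $0$ otherwise.

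Playing $(l,y)$ is called a *home play* of cell $(g,j,l)$ if $g=i$, and a *probe* of that cell otherwise. The mean losses are
$$\text{home: }\ \alpha-\Delta\,y\sigma_f\,\mathbb 1\{(g,j,l)=c\},\qquad \text{probe: }\ \tfrac34-(r+1)\Delta\,y\sigma_f\,\mathbb 1\{(g,j,l)=c\},$$
where $\alpha=\frac{r+3}{4(r+1)}\in[\frac14,\frac38]$. Let $\mathbb P_{c,f}$ be the law of this game. Let $\mathbb P_0$ be the law with the terms involving $\Delta$ removed.

*Step 3: regret in terms of counts.* Let $T_c$ count the home plays of $c$, and let $S$ count all probes. In each round, use the baseline $\alpha$ if $g=i$ and $1/2$ otherwise. Its expectation does not depend on the route.

Under $(c,f)$, the policy $\pi_{c,f}$ improves on the baseline by at least $\Delta/2$ per round in expectation. The learner gains at most $\Delta$ on a home play of $c$, and gains nothing on any other action. It loses at least $1/8$ on each probe, since $(r+1)\Delta\le1/8$. Its expected regret is therefore at least $\mathbb E_{c,f}Z_c$, where
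$$Z_c=\frac{\Delta K}2-\Delta T_c+\frac S8\ \ge\ -\frac{\Delta K}2 .$$

*Step 4: a cell with little information.* In round $k$, let $\bar p_k\in[\frac14,\frac34]$ be the conditional mean of the observed loss under $\mathbb P_0$. Let $\Delta_{c,k}$ equal $\Delta$ for a home play of $c$, $(r+1)\Delta$ for a probe of $c$, and zero otherwise. Define
$$\chi_{c,k}=\frac{\Delta_{c,k}^2}{\bar p_k(1-\bar p_k)},\qquad I_c(t)=\sum_{k\le t}\chi_{c,k}.$$
Then $\chi_{c,k}\le\chi_{\max}:=\frac{16}3(r+1)^2\Delta^2\le1$.

Let $t_0$ be the first round at which the number of probes exceeds $8\Delta K$, or $K$ if there is none. There are at most $9\Delta K$ probes through round $t_0$. By (16),
$$\sum_cI_c(t_0)\le\frac{16}3\big(K\Delta^2+9\Delta K(r+1)^2\Delta^2\big)\le11K\Delta^2 .$$
Fix a cell $c$ with $\mathbb E_0I_c(t_0)\le11K\Delta^2/C=\frac{11}{400}\log N$. By Markov's inequality, the event
$$E=\{I_c(t_0)\le\tfrac14\log N\}$$
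has $\mathbb P_0(E)\ge8/9$.

On $E$ we have $Z_c\ge\Delta K/4$. Indeed, if $S>8\Delta K$, then $Z_c\ge\Delta K/2$. Otherwise $t_0=K$, and $4\Delta^2T_c\le I_c(K)\le\frac14\log N$. This gives $T_c\le25K/C\le K/4$.

*Step 5: change of measure.* Let $t_1$ be the minimum of $t_0$ and the first round with $I_c>\frac14\log N$. The event $E$ is determined by time $t_1$, and $I_c(t_1)\le\frac14\log N+1$.

Let $o_k$ be the loss observed in round $k$. The likelihood ratio of $\mathbb P_{c,f}$ to $\mathbb P_0$, stopped at $t_1$, satisfies
$$L_k(f)=L_{k-1}(f)\,(1+\sigma_{k,f}X_k),\qquad X_k=-y_k\Delta_{c,k}\,\frac{o_k-\bar p_k}{\bar p_k(1-\bar p_k)}\,\mathbb 1\{k\le t_1\},$$
with $L_0(f)=1$ and $X_k=0$ for the null action. Under $\mathbb P_0$, given everything before $o_k$, the variable $X_k$ has mean zero and variance $\chi_{c,k}\mathbb 1\{k\le t_1\}$. Hence
$$L_k(f)^2\prod_{k'\le\min(k,t_1)}(1+\chi_{c,k'})^{-1}$$
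is a martingale, and $\mathbb E_0L_k(f)^2\le eN^{1/4}$.

The mixture $\bar{\mathbb P}=\frac1N\sum_f\mathbb P_{c,f}$ has stopped likelihood ratio $\bar L_k=\frac1N\sum_fL_k(f)$. Its increments are orthogonal, and $\sigma_k$ is independent of earlier rounds. Therefore
$$\mathbb E_0(\bar L_K-1)^2\le\chi_{\max}\sum_k\mathbb E_0\Big(\frac1N\sum_fL_{k-1}(f)\sigma_{k,f}\Big)^2\le K\chi_{\max}\,eN^{-3/4}\le\frac{eC^2\log N}{75N^{3/4}}\le\frac4{75}.$$
The last step uses $C^2\le\sqrt N$ and $N^{-1/4}\log N\le4/e$.

The stopped laws thus differ in total variation by at most $\frac12\sqrt{4/75}<\frac18$. So $\bar{\mathbb P}(E)\ge\frac89-\frac18>\frac34$, and
$$\frac1N\sum_f\mathbb E_{c,f}Z_c\ge\frac34\cdot\frac{\Delta K}4-\frac14\cdot\frac{\Delta K}2=\frac{\Delta K}{16}.$$
After subtracting the coupling error of Step 2, the average regret is at least $\Delta K/32=\sqrt{CK\log N}/640$. Some fixed choice of $f$, the partition and the losses attains this average. By (16), it is $\Omega(d\sqrt{AK\log M})$. ∎

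**Proof of Proposition 1.** Let $\rho_\pi(s)$ be the untruncated state density of $\pi$ in the current episode, which the learner can compute. Run exponential weights with
$$\hat V_k^\pi=\sum_h\frac{\rho_\pi(s_h)\,\mathbb 1\{\pi(s_h)=a_h\}}{\sum_{\pi'}p_k(\pi')\rho_{\pi'}(s_h)\,\mathbb 1\{\pi'(s_h)=a_h\}}\ \ell_k(s_h,a_h).$$
This estimator is nonnegative and unbiased. By Cauchy–Schwarz over the steps,
$$\mathbb E_k\sum_\pi p_k(\pi)(\hat V_k^\pi)^2\le HA\sum_h\int_{\mathcal S_h}\max_\pi\rho_\pi .$$
On each layer, the densities span a space of dimension at most $d$. Choose among them a basis of maximal volume. By Cramer's rule, every $\rho_\pi$ has coefficients in $[-1,1]$ in this basis. Hence $\max_\pi\rho_\pi$ is at most the sum of the basis densities, and its integral is at most $d$.

The standard bound for exponential weights with nonnegative losses gives expected regret at most $\log|\Pi|/\eta+\eta H^2dAK/2$. Optimizing $\eta$ proves the claim. ∎

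## Appendix E. Construction of the Policy Set

**Proof of Corollary 1.** As observed by Kong et al. (2023), $\sum_kV_k^\pi$ is $K$ times the value of $\pi$ under the average loss $\bar\ell$. Let $Q^*$ and $V^*$ be the optimal value functions for $\bar\ell$. On layer $h$,
$$Q^*(s,a)=\bar\ell(s,a)+\Big\langle\phi(s,a),\int V^*d\mu_h\Big\rangle,$$
where the second term is absent for $h=H$. So $Q^*$ is within $\zeta$ of $g+\langle\phi,u_h\rangle$ on layer $h$, for some $\|u_h\|_2\le H\sqrt d$.

Take a $1/K$-net of the ball of radius $H\sqrt d$, of size at most $(3dHK)^d$. Let $\Pi$ consist of the greedy policies
$$\pi(s)\in\arg\min_a\big\{g'(s,a)+\langle\phi(s,a),u_h'\rangle\big\},\qquad s\in\mathcal S_h,$$
for $g'\in\mathcal G$ and net points $u_1',\dots,u_H'$, with ties broken in a fixed order. Then $\log|\Pi|\le\log|\mathcal G|+dH\iota$.

One of these policies is greedy for a function within $\zeta+1/K$ of $Q^*$. It satisfies $Q^*(s,\pi(s))-V^*(s)\le2(\zeta+1/K)$ at every state. Summing this inequality along its trajectory and multiplying by $K$ proves the corollary. ∎
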